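# Limits of Practical Stability in Simplex-Constrained Data-Driven Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes how far the practical stability guarantee of the tube-based, simplex-constrained data-driven predictive controller of Wang and Angeli can be improved. That guarantee leaves a residual that depends on the offline excitation and does not vanish with the noise. We show that this dependence is a property of the controller. For any controllable linear plant whose constraints leave strict room for the experiment, we construct worst-case noise-free records that satisfy all hypotheses of the scheme once the noise bound is small enough. For every horizon of at least two and all admissible weights, any nonzero equilibrium sustained by an interior excitation value can be made locally attracting. For sufficiently large horizon and terminal weight, the optimized input deviation can approximate any continuous law that respects the excitation bound and vanishes at the origin, on any compact subset of the interior of the set reachable by the experiment. The smallest residual set valid for all tunings is therefore this entire reachable set, which is also guaranteed without any optimization. A data-dependent objective removes the excitation term on the same records. Thirty explicit samples exhibit the effect on the scalar benchmark of the original paper.

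## I. Introduction

Willems' fundamental lemma [2] allows a predictive controller to replace a linear model by Hankel matrices of measured signals. With exact, persistently exciting data and unrestricted coefficients, the resulting controller coincides with its model-based counterpart [3], whichever experiment produced the data. Robust variants converge to a neighborhood of the origin that shrinks with the noise bound [4], as does model-based tube predictive control [5].

Wang and Angeli [1] restrict the Hankel coefficients to the unit simplex, which prevents amplification of the offline noise. With the invariant sets of [6] and a coverage condition on the last data window, they prove recursive feasibility, constraint satisfaction, and practical input-to-state stability. Their ultimate bounds [1, Theorem 3 and Remark 5] contain the amplitude $\nu$ of the offline excitation as well as the noise level $\epsilon$. The simpler one reads

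$$\limsup_{k\to\infty}\|x_k\|\le C_v\nu+C_w\epsilon .$$

Reducing $\nu$ is not a satisfactory remedy, since the feasible set of an experiment started at rest shrinks with it. One may instead hope that the first term comes from the proof, and disappears when the data hull surrounds the zero trajectory, the horizon is long, or the terminal weight is large.

In this paper, we show that these conditions do not remove it, even together. We consider any controllable plant whose constraints leave strict room for the experiment, and sufficiently small online noise. Our records are noise-free, satisfy every hypothesis of [1], and have the zero trajectory in the interior of their hull. Let $\mathcal M$ be the closure of the set reachable from rest under the permitted excitation.

1. For every horizon $L\ge2$ and all admissible weights, a record can impose any suitably rescaled continuous piecewise affine law near any nonzero equilibrium sustained by an interior excitation value. In particular, that equilibrium can be made attracting (Theorem 1, Corollary 1).
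2. For large horizon and terminal weight, a record can approximately impose any continuous law that vanishes at the origin and respects the excitation bound, on any compact subset of $\operatorname{int}\mathcal M$. Hence the smallest residual set valid for all tunings is exactly $\mathcal M$ (Theorems 2 and 3).
3. Fix $\lambda<1$. For large horizon and terminal weight, appending $3L$ samples to any record of our class that uses at most a fraction $\lambda$ of the permitted excitation creates a trapping region outside $\lambda\mathcal M$ (Theorem 4).

These are worst-case statements over experiments. They do not estimate how often a random experiment behaves badly.

The closest earlier technique is inverse parametric optimization. Continuous feedback laws arise from parametric convex programs [8], and continuous piecewise affine laws from parametric linear programs [9], [10]. We borrow the convex liftings of that literature. There, the cost and the constraints can be designed freely. Here the cost is a prescribed regulation cost, and only the experiment can be chosen. Moreover, each window placed in a Hankel matrix brings its time shifts with it, and these compete with it in the optimization. Overcoming this competition is the main step of the proofs.

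One-norm regularization is known to give data-dependent piecewise affine predictors [11]. Poisoning attacks [12], [13] degrade data-driven controllers by falsifying samples, whereas every sample used here is genuine. The parameter-varying extension [7] of [1] uses a scaled simplex and requires coverage of the admissible continuations of its optimization problem. That is a different hypothesis, which our results do not address.

Section II describes the scheme and the class of records. Section III treats arbitrary admissible weights, and Section IV determines the worst-case residual set. Section V gives the modified objective, Section VI the numerical example, and Section VII the conclusions.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$ and its closed unit ball is $\mathbb B$. We write $\oplus$ for the Minkowski sum, $\operatorname{co}$ for the convex hull, and $p_{\mathcal S}$ for the gauge of a convex set $\mathcal S$. Polytopes are compact, and intervals of time indices contain only integers. The index $t$ refers to offline data and $k$ to the closed loop.

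### B. Problem Setup

Consider

$$x_{k+1}=Ax_k+Bu_k,\qquad \hat x_k=x_k+w_k,\qquad w_k\in\mathcal W=\epsilon\mathcal W_1, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $(A,B)$ controllable. The polytope $\mathcal W_1\subseteq\mathbb B$ is fixed and has the origin in its interior. The state and input constraint sets are $\mathcal X$ and $\mathcal U$.

Fix a gain $K$ such that $F:=A+BK$ is Schur. Offline inputs have the form $u=K\hat x+v$. The *deviation* $v$ lies in a polytope $\mathcal V$ with $0\in\operatorname{int}\mathcal V$. The set

$$\mathcal M:=\bigoplus_{i\ge0}F^iB\mathcal V \tag{2}$$

is compact and convex, has the origin in its interior, and satisfies $\mathcal M=F\mathcal M\oplus B\mathcal V$. The following strict form of the terminal compatibility condition of [1] is assumed throughout.

**Assumption 1.** $\mathcal M\subset\operatorname{int}\mathcal X$ and $K\mathcal M\oplus\mathcal V\subset\operatorname{int}\mathcal U$.

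Fix $Q,R,P\succ0$ and $\beta>0$ with $FPF^\top\prec P-\beta I$. The norm $\|x\|_*:=(x^\top P^{-1}x)^{1/2}$ then satisfies $\|Fx\|_*\le\rho\|x\|_*$ for some $\rho<1$. The costs are

$$J_{\rm s}(z,u)=z^\top Qz+u^\top Ru,\qquad J_{\rm f}(z)=c_p\|z\|_*^2 .$$

We call $c_p$ *admissible* if it obeys the rule of [1, Section III-E]:

$$c_p>\beta^{-1}\lambda_{\max}(P)\,\lambda_{\max}\big(P^{1/2}(Q+K^\top RK)P^{1/2}\big).$$

Only admissible values are considered. They satisfy the usual terminal inequality

$$J_{\rm s}(z,Kz)+J_{\rm f}(Fz)\le J_{\rm f}(z). \tag{3}$$

Given $T$ offline samples and a coefficient $g\ge0$ with $\sum_{t=0}^{T-L-1}g_t=1$, the predicted state $z_\ell$ and deviation $v_\ell$ are the $g$-averages of the measured states and deviations at times $t+\ell$. The controller of [1] solves

$$\begin{aligned}
\min_g\ \ &\sum_{\ell=0}^{L-1}J_{\rm s}(z_\ell,Kz_\ell+v_\ell)+J_{\rm f}(z_L)\\
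\text{s.t.}\ \ &z_0-\hat x_k\in\mathcal E,\\
&z_{\ell+1}\in\mathcal Z,\quad Kz_\ell+v_\ell\in\hat{\mathcal U}\quad(0\le\ell<L),\qquad z_L\in\mathcal Z_{\rm f},
\end{aligned}\tag{4}$$

and applies $u_k=K\hat x_k+v_0^\star$. The Appendix lists the hypotheses of [1] on the data, the tube $\mathcal E$, and the remaining sets.

### C. Available Data

A *trajectory* is a sequence of samples $(x_t,v_t)$ with $x_{t+1}=Fx_t+Bv_t$. Its input is $u_t=Kx_t+v_t$, and its *window* at time $t$ is

$$\omega_t:=(x_t,v_t,\dots,v_{t+L-1})\in\mathbb R^{n+mL}.$$

Every vector $\omega$ in this space determines deviations $v_\ell(\omega)$ and states $z_\ell(\omega)$ linearly. The objective of (4) is a positive definite quadratic form, which we write as $J(\omega)=\langle\omega,\omega\rangle$.

For a record of length $T$, the windows $\omega_0,\dots,\omega_{T-L-1}$ are its *columns*. Let $\mathcal H$ be their convex hull, and let $\mathcal C:=z_0(\mathcal H)$.

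**Definition 1.** A noise-free record is *regular* if

- it starts at the zero state, all its deviations lie in $\mathcal V$, and its last $L+1$ samples are zero;
- its input is persistently exciting of order $L+n+1$;
- $0\in\operatorname{int}\mathcal H$.

The last condition is not required in [1]. Imposing it strengthens our lower bounds.

Records will be assembled from *episodes*, that is, trajectories on $\mathbb Z$ with finitely many nonzero samples. Episodes can be added, scaled, and shifted. An episode is *admissible* if its deviations lie in $\mathcal V$, and its states then lie in $\mathcal M$. To *join* episodes is to list them one after another, with at least $L+n+1$ zero samples before and after each. The columns of the resulting record are exactly the windows of the episodes.

We use three consequences of controllability.

- **(F1)** There is a linear map $\omega\mapsto E[\omega]$ into episodes supported in $[-n,L+n]$ such that $E[\omega]$ has window $\omega$ at time $0$.
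- **(F2)** Given $x\in\operatorname{int}\mathcal M$ and a finite string of deviations in $\mathcal V$, some admissible episode reaches $x$ and then applies that string. Indeed, the partial sums in (2) are convex and converge to $\mathcal M$, so one of them contains $x$. Any state can be returned to zero by waiting and then applying $n$ small deviations.
- **(F3)** There is an episode, called a *probe*, such that joining any positive multiple of it ensures the last two conditions of Definition 1. To obtain one, join the episodes $\pm E[\omega]$ over a basis of windows, together with episodes containing each basis input string of length $L+n+1$.

### D. Data-Driven Representation of the Closed Loop

For $z\in\mathcal C$, define

$$\omega^\star(z):=\arg\min\{J(\omega)\mid\omega\in\mathcal H,\ z_0(\omega)=z\},\qquad \pi_{\mathcal H}(z):=v_0(\omega^\star(z)). \tag{5}$$

**Lemma 1.** For every regular record there are $\epsilon_0,c_E>0$ such that, for $0<\epsilon\le\epsilon_0$, the design can be completed so that all hypotheses of [1, Theorems 1–3] hold and $\mathcal E\subseteq c_E\epsilon\mathbb B$. For every such design, each $x_0\in\mathcal C$ is feasible for every measurement error, and

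$$x_{k+1}=Fx_k+B\pi_{\mathcal H}(z_k^\star)+BKw_k,\qquad z_k^\star\in\mathcal C,\quad \|z_k^\star-x_k\|\le(1+c_E)\epsilon . \tag{6}$$

The proof is in the Appendix. From now on, "the closed loop" refers to such a design.

Since $\pi_{\mathcal H}$ takes values in $\mathcal V$, (6) gives

$$\limsup_{k\to\infty}\operatorname{dist}(x_k,\mathcal M)\le C_w\epsilon,\qquad C_w:=\sum_{i\ge0}\|F^iBK\|. \tag{7}$$

This is the set version of [1, Remark 5]. It does not use optimality, so it also holds for a controller that selects an arbitrary feasible $g$. The question is whether optimization earns a smaller set.

We certify minimizers by the following standard test.

**Lemma 2.** Let $\omega^\star\in\mathcal H$ and $z=z_0(\omega^\star)$. Suppose that an affine function $\Lambda$ is nonnegative at every column and equals $\langle\omega^\star,\omega-\omega^\star\rangle$ whenever $z_0(\omega)=z$. Then $\omega^\star=\omega^\star(z)$.

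*Proof.* The function $\Lambda$ is nonnegative on $\mathcal H$, and every competitor satisfies $J(\omega)=J(\omega^\star)+2\Lambda(\omega)+J(\omega-\omega^\star)$. ∎

## III. Spurious Equilibria for All Admissible Weights

We first build an episode containing one window that starts at an equilibrium and is preferred to all its shifts. Small perturbations of this episode then prescribe the control law nearby.

### A. Scalar Parametrization

Fix $\bar v$ with $B\bar v\ne0$, and put $\bar x:=(I-F)^{-1}B\bar v\neq0$. Let $\chi(\zeta)=\sum_{j=0}^r\chi_j\zeta^{r-j}$, with $\chi_0=1$, be the polynomial of least degree such that $\chi(F)B\bar v=0$. Then $1\le r\le n$, and $\chi(1)\ne0$ because $F$ is Schur. Define

$$\phi_0:=0,\qquad \phi_{j+1}:=F\phi_j+\frac{\chi_j}{\chi(1)}B\bar v .$$

The vectors $\phi_1,\dots,\phi_r$ are linearly independent, and $\phi_{r+1}=0$. Hence every scalar sequence $y$ generates a trajectory

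$$x_t=\sum_{j=1}^r\phi_jy_{t-j},\qquad v_t=\frac{\bar v}{\chi(1)}\sum_{j=0}^r\chi_jy_{t-j}. \tag{8}$$

This is the controller canonical form along $\bar v$. The sequence $y\equiv1$ generates the equilibrium $(\bar x,\bar v)$, whose window we denote by $\bar\omega$.

### B. A Window Preferred to All Its Shifts

**Lemma 3.** Let $L\ge2$ and $G_0,\dots,G_{L-1}\in\mathbb R$ with $G_{L-1}\ne0$. There is a finitely supported sequence $d$, vanishing for $t\le0$, such that $S_t:=\sum_{\ell=0}^{L-1}G_\ell d_{t+\ell}$ satisfies $S_t>S_0$ for all $t\ne0$.

*Proof.* Changing the signs of both $G$ and $d$ leaves $S$ unchanged.

Suppose first that the nonzero $G_\ell$ have one sign, which we take to be positive. Put $d_{L-1}=-1$, $d_t=C$ on $[L,2L-2]$, and $d_t=0$ elsewhere. Then $S_0=-G_{L-1}<0$. For $1\le t\le L-1$ we have $S_t\ge CG_{L-1}-G_{L-1-t}\ge0$ if $C$ is large. All other $S_t$ are nonnegative.

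Suppose next that both signs occur, and arrange that $G_0\ge0$. For an integer $i$ and a small $\tau>0$, put $d_{i+j}=\tau^j$ for $0\le j<L$, and $d_t=0$ elsewhere. Extending $G$ by zero gives

$$S_{i-\ell}=\sum_{j=0}^{L-1}G_{\ell+j}\tau^j,\qquad \ell\in\mathbb Z .$$

These polynomials in $\tau$ vanish for $|\ell|\ge L$ and tend to $G_\ell$ as $\tau\to0$. For $0\le\ell<L$ they have the distinct degrees $L-1-\ell$. For small $\tau$, their minimum is therefore attained at a single index $\ell^*$, and $G_{\ell^*}<0$. Thus $\ell^*\ge1$, and we take $i=\ell^*$. ∎

**Lemma 4.** Let $L\ge2$, $\bar v\in\operatorname{int}\mathcal V$, and $B\bar v\ne0$. There are an episode $e$, with windows $\omega_t$ and deviations in $\operatorname{int}\mathcal V$, and a vector $p$, such that the linear form

$$s(\omega):=\langle\omega_0,\omega\rangle-p^\top z_0(\omega)$$

has the following properties:

- (a) $z_0(\omega_0)=\bar x$ and $v_0(\omega_0)=\bar v$;
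- (b) $s(\omega_t)>s(\omega_0)$ for $t\ne0$, and $s(-\omega_t)>s(\omega_0)$ for all $t$;
- (c) the map $\omega\mapsto(z_0(\omega),v_0(\omega),s(\omega))$ is onto $\mathbb R^{n+m+1}$.

*Proof.* **(i) Reduction to increments.** Let $\omega'$ be any window, and let $\Delta y_t:=y_t-y_{t-1}$. Along (8), the quantity $\langle\omega',\omega_t\rangle$ is a fixed linear form in $y_{t-r},\dots,y_{t-1}$ and $\Delta y_t,\dots,\Delta y_{t+L-1}$. Since the $\phi_j$ are independent, every linear form in the first group is a linear function of $x_t$. For each $\kappa$ there is therefore a vector $p$ such that

$$\langle\omega',\omega_t\rangle-p^\top x_t=\sum_{\ell=0}^{L-1}G_\ell(\omega')\,\Delta y_{t+\ell}-\kappa y_{t-1} \tag{9}$$

for all $y$ and $t$. The coefficients $G_\ell(\omega')$ are linear in $\omega'$ and independent of $\kappa$. Moreover,

$$G_{L-1}(\omega')=\chi(1)^{-1}\langle\omega',(0,\dots,0,\bar v)\rangle .$$

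**(ii) The last coefficient is nonzero.** Consider the convex function

$$f(\tau):=J_{\rm s}(\bar x,K\bar x+\tau\bar v)+J_{\rm f}(F\bar x+\tau B\bar v).$$

By (3) and $\bar x\neq0$, we have $f(0)\le J_{\rm f}(\bar x)<f(1)$. Hence

$$2\langle\bar\omega,(0,\dots,0,\bar v)\rangle=f'(1)>0. \tag{10}$$

Apply Lemma 3 to the coefficients $G_\ell(\bar\omega)$. Choose $t_1\ge L$ so that $d$ is supported in $[1,t_1]$, and set

$$\Gamma:=\tfrac12\min_{t\ne0}(S_t-S_0)>0,\qquad \kappa:=\frac{\Gamma}{2\|d\|_1}.$$

**(iii) Construction.** Let $0<\alpha\le1/\|d\|_1$, and put $y_t=1+\alpha\sum_{i\le t}d_i$ on $[-r,t_1]$. On each side of this interval, let $y$ go linearly to zero in $N$ steps and remain there. Let $e$ be the episode (8). Then

$$0\le y_t\le1+\alpha\|d\|_1,\qquad |\Delta y_t-\alpha d_t|\le2/N .$$

It follows that $v_t=(y_t+O(\alpha+1/N))\bar v$, which lies in $\operatorname{int}\mathcal V$ for small $\alpha$ and large $N$. Property (a) holds because $y=1$ on $[-r,0]$. The window $\omega_0=\bar\omega+O(\alpha)$ does not depend on $N$.

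Take $p$ from (9) with $\omega'=\omega_0$. For small $\alpha$, replacing $G_\ell(\bar\omega)$ by $G_\ell(\omega_0)$ leaves a gap $S_t-S_0\ge\Gamma$ for $t\ne0$. Consequently,

$$\begin{aligned}
s(\omega_t)-s(\omega_0)&\ge\alpha\Gamma-\kappa\alpha\|d\|_1-O(1/N)=\alpha\Gamma/2-O(1/N)&&(t\ne0),\\
s(-\omega_t)-s(\omega_0)&\ge\kappa-O(\alpha+1/N)&&(t\in\mathbb Z).
\end{aligned}$$

Choosing first $\alpha$ small and then $N$ large proves (b). Finally, since $L\ge2$, both $z_0$ and $v_0$ vanish at $(0,\dots,0,\bar v)$. By (10), $s$ does not vanish there for small $\alpha$. This proves (c). ∎

### C. Local Realization of Arbitrary Laws

**Theorem 1.** Let $L\ge2$, let $c_p$ be admissible, and let $\bar v\in\operatorname{int}\mathcal V$ with $\bar x=(I-F)^{-1}B\bar v\ne0$. Let $\psi:[-1,1]^n\to\mathbb R^m$ be continuous and piecewise affine, with finitely many polyhedral pieces. For every sufficiently small $\eta>0$, there is a regular record such that $\bar x+[-\eta,\eta]^n\subseteq\mathcal C$ and

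$$\pi_{\mathcal H}(\bar x+\eta\xi)=\bar v+\eta\psi(\xi)\qquad\text{for all }\xi\in[-1,1]^n .$$

If $\mathcal V=-\mathcal V$, the record can be chosen with $\mathcal H=-\mathcal H$.

*Proof.* **(i) Lifting.** Choose finitely many affine functions $l_i$ whose zero sets cut the cube into full-dimensional closed cells, with $\psi$ affine on each. Put $\Phi:=\sum_i|l_i|$. A subscript $\mathcal P$ denotes the affine extension of a map from the cell $\mathcal P$ to $\mathbb R^n$. At every point of the cube outside $\mathcal P$, we have $\Phi>\Phi_{\mathcal P}$.

Take $e$, $\omega_t$, and $s$ from Lemma 4. Let $\Omega$ be the finite set of the windows $\omega_t$, $t\ne0$, and $-\omega_t$, $t\in\mathbb Z$. It contains the zero window. By (b), there is $\theta>0$ such that

$$s(\omega)-s(\omega_0)-\theta\,\nabla\Phi_{\mathcal P}^\top(z_0(\omega)-\bar x)>0 \tag{11}$$

for all $\omega\in\Omega$ and all cells $\mathcal P$. Let $\Theta(\xi)$ be the image of $(\xi,\psi(\xi),\theta\Phi(\xi))$ under a fixed linear right inverse of the map in (c). Then $\Theta$ is affine on each cell.

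**(ii) Record.** Let $\xi_j$ range over all vertices of all cells. Join the episodes $e+\eta E[\Theta(\xi_j)]$ and a probe scaled by $\eta$. If $\mathcal V=-\mathcal V$, join their negatives as well. For small $\eta$, this record is regular. It has the *marked* columns $\omega_0+\eta\Theta(\xi_j)$, and every other column is within $O(\eta)$ of $\Omega$.

**(iii) Optimality.** Fix $\xi$ in a cell $\mathcal P$. The window $\omega^\star:=\omega_0+\eta\Theta(\xi)$ is a convex combination of marked columns. Define the affine maps

$$\Xi(\omega):=\omega-\omega_0-\eta\,\Theta_{\mathcal P}\Big(\frac{z_0(\omega)-\bar x}{\eta}\Big),\qquad \Lambda(\omega):=\langle\omega^\star,\Xi(\omega)\rangle .$$

If $z_0(\omega)=\bar x+\eta\xi$, then $\Xi(\omega)=\omega-\omega^\star$. Since $z_0(\Xi(\omega))=0$ for all $\omega$,

$$\Lambda(\omega)=s(\Xi(\omega))+\eta\langle\Theta(\xi),\Xi(\omega)\rangle .$$

There are three kinds of columns.

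- At a marked column with $\xi_j\in\mathcal P$, we have $\Xi=0$ and so $\Lambda=0$.
- At any other marked column, $\Lambda=\eta\theta\,(\Phi(\xi_j)-\Phi_{\mathcal P}(\xi_j))+O(\eta^2)>0$.
- At an unmarked column, $\Xi$ is bounded uniformly in $\eta$. Hence $\Lambda$ is within $O(\eta)$ of a value of the left side of (11), and is positive.

The estimates are uniform in $\xi$. Lemma 2 shows that $\omega^\star$ is optimal, and its first deviation is $\bar v+\eta\psi(\xi)$. ∎

**Corollary 1.** Let $L$, $c_p$, $\bar v$, and $\bar x$ be as in Theorem 1. There are a regular record and a neighborhood $\mathcal T\subseteq\mathcal C$ of $\bar x$ such that, for all sufficiently small $\epsilon$, all $x_0\in\mathcal T$, and all noise sequences,

$$\limsup_{k\to\infty}\|x_k-\bar x\|\le C_w\epsilon .$$

*Proof.* Take $\psi=0$, and let $\mathcal T$ be a closed $\|\cdot\|_*$-ball about $\bar x$ inside $\bar x+(-\eta,\eta)^n$. For $x_k\in\mathcal T$ and small $\epsilon$, the anchor $z_k^\star$ lies in this cube. Then (6) becomes $x_{k+1}-\bar x=F(x_k-\bar x)+BKw_k$. Since $\rho<1$, the ball is invariant for small $\epsilon$, and the bound follows. ∎

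**Remark 1.** The condition $L\ge2$ cannot be dropped. Let $n=m=L=1$, and suppose that the equilibrium window $(\bar x,\bar v)$ is optimal in (5), say with $\bar x>0$. Take the column at which the record attains its largest state for the last time, and scale it to have initial state $\bar x$. This gives $(\bar x,\tau\bar v)\in\mathcal H$ with $\tau<1$, which contradicts (10) and the convexity of $\mathcal H$.

**Remark 2.** The ball in Corollary 1 remains invariant under three modifications.

*One-norm constraint.* When $\mathcal H=-\mathcal H$, replacing the simplex by $\|g\|_1\le1$ leaves the set of predictions unchanged.

*Quadratic penalty.* Add $\lambda_g\|g\|^2$ to the objective, as discussed in [1, Remark 2]. Repeating the record $N$ times preserves $\mathcal H$ and represents each of its points with $\|g\|^2\le1/N$. By strong convexity of $J$, the penalty moves the optimal window by $O(N^{-1/2})$. Invariance thus holds for large $N$.

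*Offline noise.* Apply the same offline deviations with noisy measurements, keeping the sets constructed in the Appendix. The samples move by $O(\epsilon)$, and the last line of (4) remains redundant. Let $V(z):=J(\omega^\star(z))$, which is convex and hence locally Lipschitz on $\operatorname{int}\mathcal C$. For $x_k\in\mathcal T\subset\operatorname{int}\mathcal C$, an $O(\epsilon)$ change of the noise-free optimal coefficient restores the initial state $x_k$, so the optimal value is at most $V(x_k)+O(\epsilon)$. The optimal coefficient, applied to the noise-free columns, therefore gives a window that starts at some $z=x_k+O(\epsilon)$ and costs at most $V(z)+O(\epsilon)$. By strong convexity, the applied deviation is $\bar v+O(\sqrt\epsilon)$.

## IV. The Worst-Case Residual Set

We now prescribe the law on large sets. The experiment first makes a tour of the desired state–deviation pairs. Exactly $L$ steps later it plays a small signal, which sets the terminal cost of each window starting in the tour.

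### A. Prescribing Terminal States

Fix any parametrization (8). Choose $a\in\mathbb R^n$ such that $a^\top\phi_1=\dots=a^\top\phi_r=:a_0>0$ and $a^\top Pa=1$. With $b:=Pa$,

$$a^\top x\le\|x\|_*\ \text{ for all }x,\qquad a^\top b=\|b\|_*=1 .$$

**Lemma 5.** There is a constant $C_0$ with the following property. Let times $t_i\in[0,T_1]$ be more than $2n$ apart, and let $\varphi_i\in[0,1]$. Then some episode supported in $[-2n,T_1+2n]$, with all samples of norm at most $C_0$, satisfies

$$x_{t_i}=\varphi_ib,\qquad a^\top x_t\ge1\ \text{ for all other }t\in[0,T_1],\qquad a^\top x_t\ge0\ \text{ for all }t .$$

*Proof.* Fix an episode $e^b$ supported in $[-n,n]$ with state $b$ at time $0$. Let $C_1$ be the maximum of $|a^\top x_t|$ along it. Put $y_t=(1+C_1)/a_0$ on $[-2n,T_1+n]$, except on the intervals $[t_i-r,t_i-1]$. Put $y_t=0$ at all remaining times.

The episode (8) satisfies $a^\top x_t=a_0\sum_{j=1}^ry_{t-j}\ge0$ and $x_{t_i}=0$. At every other $t\in[-n,T_1+n]$, this sum has a nonzero term, so $a^\top x_t\ge1+C_1$. Now add, for each $i$, the episode $\varphi_ie^b$ centered at $t_i$. These corrections have disjoint supports inside $[-n,T_1+n]$, which gives all the claims. ∎

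Let $\pi:\mathcal M\to\mathcal V$ be continuous, and let $\delta>0$. By uniform continuity, $\|\pi(x)-\pi(z)\|\le\delta/2+C_\delta\|x-z\|$ on $\mathcal M$ for some $C_\delta$. Choose $h>0$ with $(1+C_\delta)\sqrt{3h}\le\delta/2$. For any convex weights $g_t$, the Cauchy–Schwarz inequality gives

$$\sum_tg_t\big(\|x_t-z\|^2+\|v_t-\pi(x_t)\|^2\big)\le3h
\ \Longrightarrow\
\Big\|\sum_tg_tv_t-\pi(z)\Big\|\le\delta . \tag{12}$$

For $\theta>0$ and a convex function $\Phi_0:\mathbb R^n\to\mathbb R$, define

$$\Phi(x):=\Phi_0(x)+\theta\|x\|^2,\qquad \Psi(x,v):=\Phi(x)+\theta\|v-\pi(x)\|^2 .$$

**Proposition 1.** Suppose that $\alpha>0$ satisfies $\alpha C_0\mathbb B\subseteq\mathcal V$ and $\Psi\le\alpha$ on $\mathcal M\times\mathcal V$. Let $\mathcal S$ be a compact subset of the interior of $\{x\in\mathcal M\mid\Phi(x)\ge0\}$. There are $T_1,L_0,c_0$ such that, for each $L\ge L_0$, some trajectory block of $3L$ samples has the following properties.

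- (a) It starts at the zero state, has deviations in $\mathcal V$, and ends with $L+1$ zero samples. Call its samples $0,\dots,T_1$ the *tour*. All later samples have norm at most $\alpha C_0$ and satisfy $a^\top x_t\ge0$.
- (b) Suppose that a regular record contains the block, and that every column not starting in the tour satisfies

$$a^\top x_{t+L}\ge\Psi(x_t,v_t)-\theta h. \tag{13}$$

Then $\mathcal S\subseteq\mathcal C$, and $\|\pi_{\mathcal H}-\pi\|\le\delta$ on $\mathcal S$ for all $c_p\ge c_0$.

*Proof.* **(i) Construction.** Cover $\mathcal S$ by finitely many closed cubes in the interior of $\{x\in\mathcal M\mid\Phi\ge0\}$, on each of which $\Phi$ varies by at most $\theta h$. Let $\xi_i$ be their vertices. By (F2), some admissible episode supported in an interval $[0,T_1]$ has samples $(\xi_i,\pi(\xi_i))$ at times $t_i$ more than $2n$ apart. This episode does not depend on $L$.

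Apply Lemma 5 with $\varphi_i=\Phi(\xi_i)/\alpha\in[0,1]$. Multiply the resulting episode by $\alpha$, delay it by $L\ge L_0:=T_1+2n+2$, and add it to the first one. The two supports are disjoint and lie in $[0,2L-2]$. The samples $0,\dots,3L-1$ of the sum satisfy (a). Their total stage cost $C_2$ does not depend on $L$.

The column at $t_i$ has terminal state $\Phi(\xi_i)b$. Every other column starting in the tour has $a^\top x_{t+L}\ge\alpha\ge\Psi(x_t,v_t)$. Under the hypothesis of (b), inequality (13) therefore holds for all columns.

**(ii) Upper bound on the terminal state.** Let $z\in\mathcal S$. Combining the columns at the vertices of a cube containing $z$ gives a window in $\mathcal H$ with initial state $z$. Its terminal state has $\|\cdot\|_*$-norm at most $\Phi(z)+\theta h$. By convexity, its stage costs sum to at most $C_2$. The terminal state $z_L$ of $\omega^\star(z)$ thus satisfies

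$$\|z_L\|_*^2\le(\Phi(z)+\theta h)^2+C_2/c_p .$$

Choose an admissible $c_0\ge C_2/(\theta h)^2$. For $c_p\ge c_0$, we obtain $a^\top z_L\le\|z_L\|_*\le\Phi(z)+2\theta h$.

**(iii) Lower bound.** Let $g$ represent $\omega^\star(z)$, so that $\sum_tg_tx_t=z$. Averaging (13) and using the convexity of $\Phi_0$ gives

$$a^\top z_L\ge\Phi(z)+\theta\sum_tg_t\big(\|x_t-z\|^2+\|v_t-\pi(x_t)\|^2\big)-\theta h .$$

The sum is therefore at most $3h$, and (12) applies. ∎

### B. Realization of Continuous Laws

**Theorem 2.** Let $\pi:\mathcal M\to\mathcal V$ be continuous with $\pi(0)=0$, let $\mathcal S\subset\operatorname{int}\mathcal M$ be compact, and let $\delta>0$. There are $L_0,c_0$ such that, for every $L\ge L_0$, some regular record satisfies $\mathcal S\subseteq\mathcal C$ and

$$\sup_{z\in\mathcal S}\|\pi_{\mathcal H}(z)-\pi(z)\|\le\delta\qquad\text{for all }c_p\ge c_0 .$$

*Proof.* Take $h$ as in (12). Since $\pi(0)=0$, we can choose $\alpha$ with $\alpha C_0\mathbb B\subseteq\mathcal V$ such that $\|x\|^2+\|v-\pi(x)\|^2\le h/2$ for all samples of norm at most $\alpha C_0$. Take $\Phi_0=0$, and take $\theta$ so small that $\Psi\le\alpha$ on $\mathcal M\times\mathcal V$.

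Start the record with the block of Proposition 1, without leading zeros. After it, join a probe whose samples have norm at most $\alpha C_0$ and satisfy $|a^\top x_t|\le\theta h/2$. The record is regular. For $t>T_1$, we have $\Psi(x_t,v_t)\le\theta h/2$ and $a^\top x_{t+L}\ge-\theta h/2$. This proves (13). ∎

The restrictions on the values of $\pi$ are necessary, since every regular record has $\pi_{\mathcal H}(\mathcal C)\subseteq\mathcal V$ and $\pi_{\mathcal H}(0)=0$.

### C. Sharpness of the Ultimate Bound

A *cycle* is a periodic trajectory with deviations in $\mathcal V$ whose states are distinct within a period. By erasing loops, every periodic trajectory with deviations in $\mathcal V$ yields a cycle through any chosen one of its states.

**Lemma 6.** Let $(x^j,v^j)$ be a cycle whose states lie in an open set $\mathcal O\subseteq\mathcal M\setminus\{0\}$. For sufficiently small $\varsigma>0$, let $\mathcal T_j$ be the closed $\|\cdot\|_*$-ball of radius $\varsigma$ about $x^j$, and let $\mathcal S\subset\mathcal O$ be the union of the concentric balls of radius $2\varsigma$. There are $\delta>0$ and a continuous $\pi:\mathcal M\to\mathcal V$ with $\pi(0)=0$ such that the following holds. If a regular record has $\mathcal S\subseteq\mathcal C$ and $\|\pi_{\mathcal H}-\pi\|\le\delta$ on $\mathcal S$, then, for all sufficiently small $\epsilon$,

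$$x_k\in\mathcal T_j\ \Longrightarrow\ x_{k+1}\in\mathcal T_{j+1}.$$

*Proof.* Let $\pi:=\sum_j\vartheta_jv^j$, where the sum runs over one period. Here the $\vartheta_j$ are continuous functions with values in $[0,1]$ and disjoint supports avoiding the origin, and $\vartheta_j=1$ on the larger ball about $x^j$. If $x_k\in\mathcal T_j$ and $\epsilon$ is small, then $z_k^\star$ lies in that ball. By (6),

$$\|x_{k+1}-x^{j+1}\|_*\le\rho\varsigma+C(\delta+\epsilon),$$

where $C$ depends only on $B,K,P$. This is at most $\varsigma$ for small $\delta$ and $\epsilon$. ∎

Define the worst-case residual radius at vanishing noise by

$$r_{\rm wc}(L,c_p):=\sup_{\text{regular records}}\ \limsup_{\epsilon\to0}\ \sup_{x_0\in\mathcal C,\,(w_k)}\ \limsup_{k\to\infty}\|x_k\| .$$

**Theorem 3.** Let $x^\circ\in\mathcal M$, and let $\mathcal N$ be a neighborhood of $x^\circ$. For all sufficiently large $L$ and $c_p$, there are a regular record and a nonempty open subset of $\mathcal C$ from which the closed loop visits $\mathcal N$ infinitely often, for all sufficiently small $\epsilon$ and all noise sequences.

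Hence $\mathcal M$ is the smallest closed set that attracts the closed loop, up to an error vanishing with $\epsilon$, for all regular records and all admissible tunings. Moreover, for every $L\ge2$ and every admissible $c_p$,

$$\max_{v\in\mathcal V}\|(I-F)^{-1}Bv\|\ \le\ r_{\rm wc}(L,c_p)\ \le\ \max_{x\in\mathcal M}\|x\| , \tag{14}$$

and $r_{\rm wc}(L,c_p)$ tends to the upper bound as $L,c_p\to\infty$.

*Proof.* By (F2), some admissible episode passes through a point of $\operatorname{int}\mathcal N\cap\operatorname{int}\mathcal M$. Repeat it periodically. Form a convex combination of this trajectory with a fixed equilibrium trajectory whose state lies in $\operatorname{int}\mathcal M\setminus\{0\}$ and whose deviation lies in $\mathcal V$. Give the equilibrium a small positive weight. All resulting states lie in $\operatorname{int}\mathcal M$, one lies in $\operatorname{int}\mathcal N$, and none is zero except for finitely many values of the weight.

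Extract a cycle through the state in $\operatorname{int}\mathcal N$. Apply Lemma 6 with $\varsigma$ so small that the corresponding ball lies in $\mathcal N$, and realize $\pi$ by Theorem 2. This proves the first claim.

Minimality of $\mathcal M$, the upper bound in (14), and the limit now follow from (7). The lower bound follows from Corollary 1 by taking the supremum over $\bar v$. ∎

If $n=1$ and $F\ge0$, then $\mathcal M=(1-F)^{-1}B\mathcal V$. In that case (14) determines the worst-case radius exactly for every admissible tuning with $L\ge2$.

### D. Rich Data

The next result allows most of the experiment to be chosen freely, for instance to make its hull large.

**Theorem 4.** Let $0<\lambda<1$. There are $L_0,c_0$ and a compact set $\mathcal T\subset\mathcal M\setminus\lambda\mathcal M$ with nonempty interior such that, for every $L\ge L_0$, one block of $3L$ noise-free samples has the following property. Appending it to any regular record with deviations in $\lambda\mathcal V$ gives a regular record with $\mathcal T\subseteq\mathcal C$. For all $c_p\ge c_0$ and all sufficiently small $\epsilon$, every closed-loop trajectory starting in $\mathcal T$ remains in $\mathcal T$.

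*Proof.* **(i) A lifting that ignores the old data.** Choose $\alpha$ so that all samples of norm at most $\alpha C_0$ lie in $\lambda\mathcal M\times\lambda\mathcal V$. Choose $\theta$ so that $\theta(\|x\|^2+\operatorname{diam}(\mathcal V)^2)\le\alpha/2$ on $\mathcal M$. Put

$$\bar a:=\max_{x\in\mathcal M}|a^\top x|,\qquad \kappa:=\frac{\alpha+\bar a}{1-\lambda},\qquad \Phi_0(x):=\frac\alpha2+\kappa\,(p_{\mathcal M}(x)-1).$$

For any $\pi:\mathcal M\to\mathcal V$, we have $\Psi\le\alpha$ on $\mathcal M\times\mathcal V$ and $\Psi\le-\bar a$ on $\lambda\mathcal M\times\mathcal V$. Thus (13) holds for every column that starts in $\lambda\mathcal M$. Also, $\Phi>0$ on the open shell

$$\mathcal O:=\{x\mid1-\alpha/(2\kappa)<p_{\mathcal M}(x)<1\},$$

which is disjoint from $\lambda\mathcal M$.

**(ii) A cycle in the shell.** The map $(x,v)\mapsto Fx+Bv$ sends $\mathcal M\times\mathcal V$ onto $\mathcal M$. The preimage of an extreme point is a nonempty closed face, so it contains an extreme point of $\mathcal M\times\mathcal V$. Hence there is a backward trajectory $(x_t,v_t)_{t\le0}$, with $v_t\in\mathcal V$, whose states are all extreme points of $\mathcal M$.

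Given $\tau>0$, compactness provides $i<j\le0$ with $\|x_i-x_j\|_*\le\tau$. Repeat $v_i,\dots,v_{j-1}$ periodically, and let $x'_t\in\mathcal M$ be the periodic response. Since $x_i'-x_j=F^{j-i}(x_i'-x_i)$,

$$\|x_t'-x_t\|_*\le\frac{\tau}{1-\rho},\qquad i\le t\le j .$$

For small $\tau$, multiplying this periodic trajectory by $1-\tau$ puts all its states in $\mathcal O$. Extract a cycle.

**(iii) Appending the block.** Take $\pi$, $\delta$, $\mathcal S$, and $\mathcal T:=\bigcup_j\mathcal T_j$ from Lemma 6, and append the block of Proposition 1. The extended record is regular. The old states and the block states after the tour lie in $\lambda\mathcal M$, so (13) holds by step (i). Proposition 1 and Lemma 6 give the invariance of $\mathcal T$. ∎

**Remark 3.** Every regular record has $\mathcal H\subseteq\mathcal M\times\mathcal V^L$. For any $\lambda'<\lambda$, the old record in Theorem 4 can have $\mathcal H\supseteq\lambda'(\mathcal M\times\mathcal V^L)$. To see this, apply (F2), scaled by $\lambda$, to the vertices of a polytope between this set and the interior of $\lambda(\mathcal M\times\mathcal V^L)$. Thus no fixed coverage fraction below one ensures convergence from the whole feasible set for all admissible tunings. The trapping region lies outside the old data, so conditions that also restrict the initial state are not excluded.

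## V. Removing the Excitation Term

The obstruction can be removed by letting the objective depend on the data. The following modification adapts the recorded cost-to-go of learning predictive control [14]. Extend a regular record by zeros, and define the convex quadratic function

$$J_\infty(g):=\sum_{\ell\ge0}J_{\rm s}\Big(\sum_tg_tx_{t+\ell},\ \sum_tg_tu_{t+\ell}\Big).$$

The sum is finite and its Hessian can be computed offline.

**Proposition 2.** Take a regular record and a design from Lemma 1, and replace the objective of (4) by $J_\infty$. Recursive feasibility and constraint satisfaction are retained. There are $M\ge1$ and $\sigma\in(0,1)$, depending on the record but not on $\epsilon$, such that

$$\|x_k\|\le M\sigma^k\|x_0\|+(1+c_E)\epsilon\qquad\text{for all }x_0\in\mathcal C .$$

*Proof.* Move the weight of every column to the next one, and leave the weight of the last column, which is zero, in place. This is the shift used in [1, Theorem 1]. The proofs of [1, Theorems 1 and 2] use only the feasibility of the applied coefficient, so the shifted coefficient is feasible and the constraints hold. The optimal values $V_k$ therefore satisfy $V_{k+1}\le V_k-q\|z_k^\star\|^2$, where $q=\lambda_{\min}(Q)$.

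Write a nonzero $z\in\mathcal C$ as $p_{\mathcal C}(z)z'$ with $z'\in\mathcal C$. Mixing a coefficient for $z'$ with the last column gives a coefficient for $z$ of cost at most $p_{\mathcal C}(z)^2\max_gJ_\infty(g)$. Since $0\in\operatorname{int}\mathcal C$, this is at most $C\|z\|^2$ for some $C>q$. Hence $V_k\le C\|z_k^\star\|^2$. Also $V_0\le C\|x_0\|^2$, because $x_0$ is a feasible anchor. It follows that

$$q\|z_k^\star\|^2\le V_k\le(1-q/C)^kC\|x_0\|^2 .$$

The claim follows from $\|x_k-z_k^\star\|\le(1+c_E)\epsilon$. ∎

## VI. Numerical Example

We use the scalar benchmark of [1, Section V-B], with

$$A=1.1,\quad B=0.5,\quad \mathcal X=\mathcal U=[-2,2],\quad Q=1,\quad R=0.1,\quad L=8,\quad |w_k|\le\epsilon=10^{-4}.$$

The remaining parameters are not listed there. We take $K=-2.2$, $\mathcal V=[-0.8,0.8]$, $P=1$, $\beta=0.9$, and the admissible weight $c_p=10$. Then $F=0$ and $\mathcal M=[-0.4,0.4]$. Every state sequence is a trajectory, with $u_t=2x_{t+1}-2.2x_t$.

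Take any regular record with states in $[-0.32,0.32]$. Append thirty samples whose states, in units of $0.4$, are

$$0,\quad 1,\,1,\,0.8^{[6]},\,0.5,\,0.8,\quad 0.996,\,1,\,0.8^{[6]},\,0.4,\,0.8,\quad 0^{[9]},$$

where $c^{[j]}$ denotes $j$ repetitions and the last deviation is zero.

*Design conditions.* We use the notation of the Appendix. The transitions $0\to0.4$ and $0.32\to0$ imply that every model in $\mathcal I(\gamma)$ satisfies

$$|B'-0.5|\le\frac{(1+\gamma)\epsilon}{0.8},\qquad |A'+B'K|\le\frac{(1+\gamma)\epsilon}{0.32}.$$

Hence $|A'|\le1.1+6(1+\gamma)\epsilon$, which certifies $\gamma^*=1.11$. For this value, $|F'|<7\times10^{-4}$ and $|B'|<0.5003$. The sets $\mathcal E=[-5\epsilon,5\epsilon]$ and $\mathcal Z_{\rm f}=[-0.41,0.41]$ then satisfy (H4) and (H5).

*Optimal window.* Write windows as $(z_0,\dots,z_8)$ in units of $0.4$. Only four columns have $z_0>0.8$. They are

$$(1,1,0.8^{[6]},0.5),\qquad(0.996,1,0.8^{[6]},0.4),$$

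and their shifts by one step. For $z\in[0.996,1]$, the convex combination of these two columns with initial state $z$ is

$$\omega^\star=\big(z,\,1,\,0.8^{[6]},\,0.5-25(1-z)\big).$$

Write $\langle\omega^\star,\omega\rangle=\sum_\ell q_\ell z_\ell$. Differentiating the cost gives

$$q_\ell=1.884\,\omega^\star_\ell-0.44\,(\omega^\star_{\ell-1}+\omega^\star_{\ell+1})\quad(1\le\ell\le7),\qquad q_8=10.4\,\omega^\star_8-0.352 .$$

These numbers are positive, with $q_1\le1.1$, $q_7\le1$, $q_2+\dots+q_7\le5$, and $q_8\ge3.8$. In Lemma 2, take

$$\Lambda(\omega)=q_1(z_1-1)+\sum_{\ell=2}^7q_\ell(z_\ell-0.8)+q_8\big(z_8-0.5+25(1-z_0)\big).$$

This function vanishes at the two displayed columns. At their shifts, it is at least $-0.22-0.4+0.3\cdot3.8>0$. Every other column has $z_0\le0.8$ and $|z_\ell|\le1$, so there it is at least $-2.2-9+3.5\cdot3.8>0$. Thus $\omega^\star$ is optimal. In the original units, $\pi_{\mathcal H}=0.8$ on $[0.3984,0.4]$.

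*Closed loop.* If $x_k\ge0.399$, every feasible anchor lies in $[0.3984,0.4]$. Therefore, for every $x_0\in[0.399,0.4]$ and every noise sequence,

$$x_{k+1}=0.4-1.1\,w_k\qquad\text{for all }k\ge0 .$$

At each step, the controller plans to wait once and then descend, and it applies only the wait. The state stays near the boundary of $\mathcal M$, at about $4000$ times the noise bound. The feedback $u_k=K\hat x_k$ alone would give $x_{k+1}=-1.1\,w_k$.

## VII. Conclusion

The excitation term in the practical stability guarantee of [1] cannot be removed for any admissible weights and any horizon of at least two, even with exact data whose hull surrounds the zero trajectory. Over all admissible tunings, the smallest residual set for regular records is the set $\mathcal M$ already guaranteed by feasibility. Improving on it therefore requires further restrictions on the data, the tuning, or the initial states, or a different objective such as the one in Section V.

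Two questions remain open. One is the exact value of $r_{\rm wc}(L,c_p)$ for a fixed tuning when the bounds in (14) differ. The other is the probability of a spurious attractor under random excitation.

## Appendix: Verification of the Design Conditions

Let $\mu(A'):=\min\{\gamma\ge0\mid-A'\mathcal W\subseteq\gamma\mathcal W\}$, which does not depend on $\epsilon$. For a noise-free record, define

$$\mathcal I(\gamma):=\{(A',B')\mid x_{t+1}-A'x_t-B'u_t\in(1+\gamma)\mathcal W,\ \ 0\le t\le T-2\}.$$

With the permitted choice $\mathcal W_A=-\gamma^*\mathcal W$ in [1], and with $\mathcal D:=(1+\gamma^*)\mathcal W$, the hypotheses of [1, Theorems 1–3] are admissibility of $c_p$ and the following.

- **(H1)** The input is persistently exciting of order $L+n+1$, and the vectors $(x_t,u_t)$, $t\le T-2$, span $\mathbb R^{n+m}$.
- **(H2)** We have $v_t\in\mathcal V$ for $t\ge L$. The string of the last $L$ samples is a convex combination of the earlier strings of $L$ consecutive samples.
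- **(H3)** The data certify $\gamma^*\ge\mu(A)$. Every model in $\mathcal I(\gamma^*)$ satisfies $\mu(A')\le\gamma^*$ and $F'PF'^\top\preceq P-\beta I$, where $F':=A'+B'K$.
- **(H4)** The polytope $\mathcal E$ satisfies $F'\mathcal E\oplus\mathcal D\oplus(-\mathcal D)\subseteq\mathcal E$ for all these $F'$.
- **(H5)** The polytope $\mathcal Z_{\rm f}$ satisfies $F'\mathcal Z_{\rm f}\oplus B''\mathcal V\oplus\mathcal D\subseteq\mathcal Z_{\rm f}$ for all $F'$ and $B''$ arising from $\mathcal I(\gamma^*)$, and contains the minimal closed convex set with this property. Also, $\mathcal Z_{\rm f}\subseteq\mathcal Z$ and $K\mathcal Z_{\rm f}\oplus\mathcal V\subseteq\hat{\mathcal U}$.

The tightened sets $\mathcal Z$ and $\hat{\mathcal U}$ are the Pontryagin differences of $\mathcal X$ and $\mathcal U$ with sets of radius $O(\epsilon+\max_{e\in\mathcal E}\|e\|)$. Under these hypotheses, [1, Theorems 1 and 2] give recursive feasibility and constraint satisfaction.

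*Proof of Lemma 1.* **(i) Data.** Condition (H1) follows from Definition 1, since $0\in\operatorname{int}\mathcal H$. Condition (H2) holds because all deviations lie in $\mathcal V$ and the last $L+1$ samples vanish.

**(ii) Model set.** By (H1), there are constants $c,c'$, depending on the record, such that every model in $\mathcal I(\gamma)$ satisfies

$$\|[A'-A\ \ B'-B]\|\le c(1+\gamma)\epsilon,\qquad \mu(A')\le\mu(A)+c'(1+\gamma)\epsilon .$$

Put $\gamma^*:=\mu(A)+1$. For small $\epsilon$, we get $\mu(A')<\gamma$ on $\mathcal I(\gamma)$ for all $\gamma\ge\gamma^*$. Any plant that could have generated the data belongs to $\mathcal I(\mu(A'))$, so the data certify $\gamma^*$. The Lyapunov inequality in (H3) follows by continuity from the strict inequality for $F$. Any smaller certified value of $\gamma^*$ works as well.

**(iii) Tube.** Approximating the unit ball of $\|\cdot\|_*$ gives a symmetric polytope $\mathcal B$ with nonempty interior and $F\mathcal B\subseteq\rho_0\mathcal B$, where $\rho_0<1$. Fix $\rho_1\in(\rho_0,1)$. For small $\epsilon$, all consistent models satisfy $F'\mathcal B\subseteq\rho_1\mathcal B$. Choose $c''$ with $\mathcal D\oplus(-\mathcal D)\subseteq c''\epsilon\mathcal B$. Then $\mathcal E:=c''\epsilon(1-\rho_1)^{-1}\mathcal B$ satisfies (H4).

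**(iv) Terminal set.** For a small fixed $\tau>0$, choose a polytope with

$$\mathcal M\oplus\rho_1\tau\mathcal B\subseteq\mathcal Z_{\rm f}\subseteq\mathcal M\oplus\tau\mathcal B .$$

Then $F\mathcal Z_{\rm f}\oplus B\mathcal V\subseteq\mathcal M\oplus\rho_0\tau\mathcal B\subset\operatorname{int}\mathcal Z_{\rm f}$. Assumption 1 gives $\mathcal Z_{\rm f}\subset\operatorname{int}\mathcal X$ and $K\mathcal Z_{\rm f}\oplus\mathcal V\subset\operatorname{int}\mathcal U$. These strict inclusions absorb all terms of order $\epsilon$. A nonempty closed convex invariant set contains the minimal one, so (H5) holds.

**(v) Closed loop.** Consider any design satisfying (H1)–(H5) with $\mathcal E\subseteq c_E\epsilon\mathbb B$. Every prediction has states in $\mathcal M\subseteq\mathcal Z_{\rm f}$ and deviations in $\mathcal V$. Hence the last line of (4) is redundant.

The compact invariant set $\mathcal E$ contains the origin and, by (H4), the set $-\mathcal W$. Thus any true state in $\mathcal C$ is itself a feasible anchor. The remaining constraint in (4) involves only the anchor, so an optimizer with anchor $z_k^\star$ has window $\omega^\star(z_k^\star)$. Substituting its first deviation into (1) gives (6). ∎
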